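# Sharp Stability of the Potential Structure in General-sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Near-potential functions are a standard tool for extending learning guarantees from Markov potential games to general-sum Markov games. A static game has such a function exactly when it is close to a potential game. For Markov games, closeness to a potential game is known to be sufficient. We prove the converse and determine its strength. An $N$-player game with $n$ states and closeness parameter $\kappa$ lies within $Cn\,\kappa^{1/(n+N-1)}$ of an exact Markov potential game, in both rewards and transitions, where $C$ does not depend on $n$. The exponent is optimal for every $n\ge1$ and $N\ge2$. This result holds in Shapley's model, where discounting may depend on the state and the actions. With a single discount factor, the optimal exponent lies between $1/(n+3N^2)$ and $1/(n+N-2)$. In both models there are games with $\kappa\le2^{-n}$ that stay a constant distance from every Markov potential game. When each player can affect the chance of reaching each state, the bound becomes linear and the nearby game is a team game up to reward shaping.

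## 1 Introduction

Markov games model self-interested agents whose actions drive a shared state. Learning in these games is well understood only under additional structure, most often a potential function. Since few models have an exact potential, recent work uses approximate ones. Guo et al. [2] introduced Markov $\alpha$-potential functions. Maheshwari, Wu and Sastry [1] introduced Markov near-potential functions (MNPFs) and used them to locate the long-run outcomes of a decentralized actor-critic algorithm. Finite-time guarantees for online learning have followed [3]. These results are informative when the approximation error is small, so their reach depends on which games have a small error.

For static games the answer is immediate. An approximate potential, evaluated at pure profiles, is the exact potential of a nearby game, and closeness to a potential game is the starting point of Candogan, Ozdaglar and Parrilo [4]. This argument fails in Markov games. The corrected values must come from one-stage rewards and a transition kernel, and a reward that ignores a player's action can still depend on her policy through the state.

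Existing structural results concern sufficient conditions or the exact case. Leonardos et al. [5] and Zhang, Ren and Li [6] give sufficient conditions and counterexamples. Guo and Zhang [7] characterize exact potential games through derivatives of the value functions. A repeated game with recall and a positive discount factor has an exact Markov potential only if the stage payoffs differ by constants [8]. Perturbed team games and certain congestion games have small $\alpha$ [2]. To our knowledge, no earlier work bounds the distance to a Markov potential game in terms of $\alpha$ or $\kappa$.

This work solves that inverse problem, which is a stability question in the sense of Hyers and Ulam [9]. The Łojasiewicz inequality [10] would give an unspecified exponent in each fixed dimension. We show that the exponent is exactly $1/(n+N-1)$, with a constant linear in $n$ (Theorems 1 and 4). For a single discount factor, we determine its reciprocal up to an additive term that depends only on $N$ (Theorem 2). For generic kernels, we show that perturbed team games are the only near-potential games, up to reward shaping (Theorem 3).

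Our analysis has three steps. First, every approximate potential is uniformly close, up to an additive constant, to the value function of one explicit common reward (Proposition 1). Second, the approximation error is comparable to the weight of the strongest *chain of influence* from a player to a state where she disagrees with that reward (Proposition 2). Different chains can cancel at any given policy, and we use the Mahler measure to show that they cannot cancel at all policies. Third, we cut the weak links of all chains simultaneously.

**Notations.** The letters $C$ and $c$, and the constants in $O(\cdot)$, are positive and depend only on $N$, the sizes of the action sets and $\gamma$. They never depend on the number of states. We write $e_s$ for a unit vector, $\mathbf 1$ for the all-ones vector and $\|\cdot\|$ for the supremum norm.

## 2 Setup

A *Markov game* $G$ has players $I=\{1,\dots,N\}$ with $N\ge2$, a set $S$ of $n$ states, and finite action sets $A_i$ with $|A_i|\ge2$. Put $A=\times_iA_i$. The rewards are $r_i:S\times A\to[-1,1]$. The kernel satisfies $K(t|s,a)\ge0$ and $\sum_tK(t|s,a)\le\gamma$, where $\gamma\in(0,1)$. Play moves to $t$ with probability $K(t|s,a)$ and stops with the remaining probability. This is Shapley's model [11]. The game is *uniformly discounted* if all rows of $K$ have the same sum, which we then take to be $\gamma$. That case, $K=\gamma P$, is the model of [1].

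Let $X=\times_i\Delta(A_i)$, and let $\Pi=X^S$ be the set of stationary policies. A function on $A$ extends to $X$ by taking expectations, and we call the extension *multi-affine*. An action or action profile also denotes the policy that plays it in every state. We fix a reference action $0\in A_i$ for each player, and write $0$ for the reference profile as well.

Define the row vector $L(s,a)=e_s^\top-K(\cdot|s,a)$, and let $L_\pi$ be the matrix with rows $L(s,\pi(s))$. For a reward $u$, let $u_\pi(s)=u(s,\pi(s))$. The value and advantage of $u$ are
$$V^u(\pi)=L_\pi^{-1}u_\pi\in\mathbb R^S,\qquad \mathrm{Adv}^u(s,a;\pi)=u(s,a)-L(s,a)V^u(\pi).$$
We write $V_i=V^{r_i}$. For $v\in\mathbb R^S$, the *shaping reward* [12] $Lv:(s,a)\mapsto L(s,a)v$ has value $v$ under every policy. The definitions give the performance difference identity
$$V^u(\pi')-V^u(\pi)=L_{\pi'}^{-1}\big(\mathrm{Adv}^u(s,\pi'(s);\pi)\big)_{s\in S}.\tag{1}$$
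Let $h^\pi(s,t)$ be the probability that play started at $s$ reaches $t$ before stopping, with $h^\pi(t,t)=1$. It does not depend on $\pi(t)$, and
$$L_\pi^{-1}(s,t)=h^\pi(s,t)\,L_\pi^{-1}(t,t),\qquad 1\le L_\pi^{-1}(t,t)\le\frac1{1-\gamma}.\tag{2}$$

## 3 Markov Near-potential Function

**Definition 1** ([1, 2]). For $\Phi:\Pi\to\mathbb R^S$, consider the errors
$$\big\|(V_i-\Phi)(\pi_i',\pi_{-i})-(V_i-\Phi)(\pi)\big\|$$
over all $i,\pi,\pi_i'$. The function $\Phi$ is an *$\alpha$-potential* if every error is at most $\alpha$. It is an *MNPF with closeness parameter $\kappa$* if every error is at most $\kappa\|\pi_i'-\pi_i\|_2$. The infimal parameters are denoted by $\alpha(G)$ and $\kappa(G)$. A *Markov potential game* (MPG) is a game with a $0$-potential.

**Definition 2.** Let
$$\operatorname{dist}(G)=\inf_{G'}\ \max\Big\{\max_i\|r_i-r_i'\|,\ \max_{s,a}\|K(\cdot|s,a)-K'(\cdot|s,a)\|_1\Big\}.$$
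Here $G'$ ranges over MPGs with the same players, states and actions, with real rewards and with row sums below one. Let $\operatorname{dist}_u(G)$ be the infimum over uniformly discounted $G'$.

Setting all rewards to zero shows that $\operatorname{dist}(G)\le1$, and that $\operatorname{dist}_u(G)\le1$ when $G$ is uniformly discounted. Since $\alpha(G)\le\sqrt{2n}\,\kappa(G)$, we prove upper bounds on the distance in terms of $\alpha$ and construct examples with small $\kappa$.

Using the path formula of Monderer and Shapley [13], define the *common reward*
$$\varphi(s,a)=L(s,a)\Psi(a),\qquad \Psi(a)=\sum_{i=1}^N\big[V_i(a_1,\dots,a_i,0,\dots,0)-V_i(a_1,\dots,a_{i-1},0,\dots,0)\big].$$
Note that $\|\varphi\|\le C$ and $V^\varphi(0)=0$.

**Proposition 1.** *Every $\alpha$-potential $\Phi$ satisfies $\|\Phi(\pi)-\Phi(0)-V^\varphi(\pi)\|\le4N\alpha/(1-\gamma)$ for all $\pi$. The function $V^\varphi$ is a $\beta$-potential, where*
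$$\beta:=\frac{9N\alpha(G)}{1-\gamma}.$$
*It is also an MNPF with closeness parameter $\beta\max_i\sqrt{|A_i|}/(1-\gamma)$.*

*Proof.* We may assume $\Phi(0)=0$. Put $\psi_s(\pi)=L(s,\pi(s))\Phi(\pi)$ and $W_j=V_j-\Phi$. The Bellman equation for player $j$ gives
$$\psi_s(\pi)=\mathbb E_{a_j\sim\pi_j(s)}\big[r_j(s,a_j,\pi_{-j}(s))-L(s,a_j,\pi_{-j}(s))W_j(\pi)\big].$$
Replacing $W_j(\pi)$ by $W_j(a_j,\pi_{-j})$ changes the bracket by at most $2\alpha$ and turns it into $\psi_s(a_j,\pi_{-j})$. Doing this for each player in turn gives
$$|\psi_s(\pi)-\mathbb E_{a\sim\pi(s)}\psi_s(a)|\le2N\alpha.$$
By telescoping, $\|\Psi(a)-\Phi(a)\|\le N\alpha$, so $|\psi_s(a)-\varphi(s,a)|\le2N\alpha$. Hence $\|L_\pi\Phi(\pi)-\varphi_\pi\|\le4N\alpha$, which gives the first claim. The errors of $V^\varphi$ are therefore at most $\alpha+8N\alpha/(1-\gamma)$. Taking the infimum over $\alpha$ gives the second claim.

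Let $u=r_i-\varphi$. Apply (1) and (2) to a deviation of player $i$ at the single state $t$. This yields $|\mathrm{Adv}^u(t,a_i,\pi_{-i}(t);\pi)|\le\beta$. These advantages average to zero under $\pi_i(t)$. By (1), an arbitrary deviation of player $i$ thus changes $V^u$ by at most $\beta\max_t\|\pi_i'(t)-\pi_i(t)\|_1/(1-\gamma)$. The Cauchy–Schwarz inequality gives the last claim. ∎

**Remark 1.** The frameworks of [1] and [2] are therefore equivalent up to polynomial factors, and the MNPF can always be taken smooth. The semi-infinite linear program in [2] searches over value functions of common rewards. The explicit reward $\varphi$ is within a factor $9N/(1-\gamma)$ of the best approximate potential of any form.

## 4 Distance to a Markov Potential Game

### 4.1 Chains of Influence and Preliminaries

We describe the game relative to the reference policy. Put
$$M(s,x)=L(s,x)L_0^{-1},\qquad d_{i,s}(x)=\mathrm{Adv}^{r_i-\varphi}(s,x;0).$$
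Write $M_{st}(x)$ for the entries of $M(s,x)$, and set $\lambda_s=M_{ss}$. For $t\ne s$, the quantity $-M_{st}(x)$ is the expected number of extra visits to $t$ caused by playing $x$ once at $s$. The function $d_{i,s}$ measures how much player $i$ disagrees with the common reward about that deviation. All these functions are multi-affine, and
$$r_i=\varphi+d_i+LV_i(0),\qquad M(s,0)=e_s^\top,\qquad d_{i,s}(0)=0.\tag{3}$$
We have $\|d_{i,s}\|\le C$. The rows of $M_\pi=L_\pi L_0^{-1}$ and of $M_\pi^{-1}=L_0L_\pi^{-1}$ have $\ell_1$-norm at most $C$. By (2),
$$1-\gamma\le L(t,x)L_\pi^{-1}e_t\le\frac1{1-\gamma}.\tag{4}$$
In particular, the bounds in (4) hold for $\lambda_t$ and for the diagonal entries of $M_\pi^{-1}$.

For a function $f$ on $X$, let $(R_jf)(x)=f(0,x_{-j})$ and $\operatorname{osc}_jf=\|f-R_jf\|$. The operators $R_j$ commute. With $R_U=\prod_{j\in U}R_j$, telescoping gives
$$\|f-R_Uf\|\le\sum_{j\in U}\operatorname{osc}_jf.\tag{5}$$

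**Definition 3.** A *chain* consists of a player $i$, a state $s$, and $\ell\ge0$ distinct states $t_1,\dots,t_\ell$ with $t_1\neq s$. Its *weight* is $\operatorname{osc}_i(d_{i,s}/\lambda_s)$ if $\ell=0$, and otherwise
$$\operatorname{osc}_i(M_{st_1}/\lambda_s)\,\|M_{t_1t_2}\|\cdots\|M_{t_{\ell-1}t_\ell}\|\,\|d_{i,t_\ell}\|.$$
Let $w(G)$ be the largest weight of a chain.

**Proposition 2.** *Every game satisfies $C^{-n}w(G)\le\alpha(G)\le(Cn)^nw(G)$.*

*Proof.* Fix $i$, write $d=d_i$, and put $y(\pi)=L_0V^d(\pi)$, so that $M_\pi y(\pi)=d_\pi$. By Proposition 1, a deviation of player $i$ changes $y$ by at most $2\beta$. By (3), $y_t(\pi)=0$ whenever $\pi(t)=0$.

Let $\pi^t$ be $\pi$ with $\pi(t)$ reset to $0$. The linear systems for $\pi$ and $\pi^t$ differ only in row $t$, so
$$y(\pi)-y(\pi^t)=M_\pi^{-1}e_t\Big(d_t(\pi(t))-\sum_{u\ne t}M_{tu}(\pi(t))\,y_u(\pi^t)\Big).\tag{6}$$

*Lower bound.* Use the probabilities of the non-reference actions as coordinates on $\Pi$, so that the reference policy is the origin. By Cramer's rule,
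$$D=\det M_\pi,\qquad Y_s=Dy_s,\qquad Z_{st}=D\,(M_\pi^{-1})_{st}$$
are polynomials of degree at most one in each coordinate. A superscript $t$ denotes evaluation at $\pi^t$. Note that $Z_{tt}=D^t$. For $s\ne t$, comparing entries $s$ and $t$ of (6) gives
$$y_s-y_s^t=\frac{Z_{st}}{Z_{tt}}\,y_t,\qquad\text{that is,}\qquad Y_sD^t-Y_s^tD=Z_{st}Y_t.\tag{7}$$
The second form is a polynomial identity, so it also holds at complex points. If all coordinates outside state $s$ are set to zero, then
$$Y_s=d_s,\qquad Z_{st}=-M_{st},\qquad Z_{tt}=D=\lambda_s.\tag{8}$$
For such policies $y_s=d_s/\lambda_s$, so chains with $\ell=0$ have weight at most $2\beta$.

Choose a constant $\rho>0$ such that $\|M(s,x)-e_s^\top\|_1\le1/2$ whenever the complex coordinates of $x$ have modulus at most $\rho$. Let $\mathfrak m$ be the Mahler measure at radius $\rho$, whose properties are collected in Lemma 2. The polynomial $D$ has no zero in the closed polydisc, so $\mathfrak m(D)=D(0)=1$.

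Fix the variables outside state $t$. As polynomials in the variables of state $t$, we have $\|Y_sD^t-Y_s^tD\|\le2\|Y_s\|\|D\|$. Apply Lemma 2(c), take logarithms, and average over the remaining variables. Together with (7), this gives
$$\mathfrak m(Z_{st})\,\mathfrak m(Y_t)\le C\,\mathfrak m(Y_s)\,\mathfrak m(D)=C\,\mathfrak m(Y_s).$$
By (8) and Lemma 2(b),(c), it follows that
$$\mathfrak m(Y_s)\ge c\|M_{st}\|\,\mathfrak m(Y_t),\qquad \mathfrak m(Y_s)\ge c\|d_s\|.\tag{9}$$

Next, let a prime denote resetting only player $i$'s action at $s$. Put $H=Z_{st}/Z_{tt}$, which is bounded by $C$ on $\Pi$ because of (4). By (7), $|Hy_t-H'y_t'|\le4\beta$. Also $|y_t-y_t'|\le2\beta$, so $|(H-H')y_t|\le C\beta$. Since $|D|\le C^n$ on $\Pi$, clearing denominators gives
$$|(Z_{st}Z_{tt}'-Z_{st}'Z_{tt})\,Y_t|\le C^n\beta\quad\text{on }\Pi.$$
Under the restriction (8), the first factor becomes $-\lambda_s(R_i\lambda_s)(1-R_i)(M_{st}/\lambda_s)$. Lemma 2(a)–(d) now yields
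$$\operatorname{osc}_i(M_{st}/\lambda_s)\,\mathfrak m(Y_t)\le C^n\beta.\tag{10}$$
Apply (10) to the first link of a chain and (9) to its remaining factors, of which there are at most $n$. Since $\beta\le C\alpha(G)$, we obtain $w(G)\le C^n\alpha(G)$.

*Upper bound.* Entry $t$ of (6) gives
$$|y_t(\pi)|\le C\Big(\|d_t\|+\sum_{u\ne t}\|M_{tu}\|\,|y_u(\pi^t)|\Big).$$
Iterate this inequality. Each visited state is reset, and $y$ vanishes at reset states, so only paths without repeated states contribute.

If $\pi'$ differs from $\pi$ only in player $i$'s mixed action at $s$, divide row $s$ of each linear system by $\lambda_s$ and subtract. This gives
$$\|y(\pi')-y(\pi)\|\le C\Big(\operatorname{osc}_i(d_s/\lambda_s)+\sum_{t\ne s}\operatorname{osc}_i(M_{st}/\lambda_s)\,|y_t(\pi)|\Big).$$
There are $O(n^n)$ paths without repeated states. Changing player $i$'s policy one state at a time shows that $V^\varphi$ is a $(Cn)^nw(G)$-potential. ∎

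We next describe how to cut weak links. Fix thresholds $0<\delta\le\varepsilon\le1$.

Call an edge $(s,t)$ with $s\neq t$ *strong* if $\|M_{st}\|>\varepsilon$. Call $t$ a *source* for $i$ if $\|d_{i,t}\|>\varepsilon$. Let $\mathcal E$ be a set of directed edges that contains the strong ones. Let $T_i$ be the set of states from which a path in $\mathcal E$, possibly trivial, leads to a source for $i$. Put $I_t=\{i:t\in T_i\}$. Every edge $(s,t)\in\mathcal E$ satisfies $I_t\subseteq I_s$.

Players also interact within a state, through
$$\chi^s_{ij}=\lambda_s\cdot R_iR_j\lambda_s-R_i\lambda_s\cdot R_j\lambda_s.$$
Join distinct players $i$ and $j$ when $\|\chi_{ij}^s\|>\delta$, and call the connected components the *blocks* at $s$. For a block $B$ put $\Lambda_B=R_{I\setminus B}\lambda_s$. For a union $U$ of blocks put $\Lambda_U=\prod_{B\subseteq U}\Lambda_B$. Let $U_{st}$ be the union of the blocks at $s$ that meet $I_t$, and let $B(i)$ be the block of $i$. Define the multi-affine functions $M^*_{ss}=\lambda_s^*=\Lambda_I$ and, for $t\ne s$,
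$$M^*_{st}=\begin{cases}\Lambda_{U_{st}}R_{U_{st}}M_{st}&\text{if }I_t\subseteq I_s,\\0&\text{otherwise,}\end{cases}\qquad d^*_{i,s}=\begin{cases}\Lambda_{B(i)}R_{B(i)}d_{i,s}&\text{if }s\in T_i,\\0&\text{otherwise.}\end{cases}\tag{11}$$
By construction, the following hold for every player $i$.

- **(P1)** If $s\notin T_i$, then $d^*_{i,s}=0$ and $M^*_{st}=0$ for all $t\in T_i$.
- **(P2)** If $s\in T_i$, then $d^*_{i,s}/\lambda_s^*$ and $M^*_{st}/\lambda^*_s$, for $t\in T_i$, do not depend on $x_i$.

**Lemma 1.** *We have $\|\lambda_s-\lambda_s^*\|\le C\delta$. Suppose that*
$$\operatorname{osc}_j(p/\lambda_s)\le\varepsilon\tag{12}$$
*whenever $s\in T_i$, $j\in B(i)$, and $p$ is either $d_{i,s}$ or $M_{st}$ with $t\in T_i\setminus\{s\}$. Then every starred function is within $C\varepsilon$ of the original.*

*Proof.* If $i$ and $j$ lie in different blocks, then $(1-R_i)(1-R_j)\log\lambda_s=O(\delta)$ by (4). Telescoping gives $(1-R_B)(1-R_{I\setminus B})\log\lambda_s=O(\delta)$ for each block $B$. Since $\lambda_s(0)=1$, this says
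$$\log\lambda_s=\log\Lambda_B+R_B\log\lambda_s+O(\delta).$$
Iterating over the blocks proves the first claim.

A function replaced by zero in (11) has norm at most $\varepsilon$, by the definition of the sets $T_i$. Every other $p$ is replaced by $\Lambda_UR_Up$, where (12) holds for all $j\in U$. By (5) and the first claim,
$$p=\frac{\lambda_s}{R_U\lambda_s}R_Up+O(\varepsilon)=\Lambda_UR_Up+O(\varepsilon).\qquad∎$$

### 4.2 Stability Guarantees

Our main result requires no assumption on the kernel.

**Theorem 1.** *Every Markov game satisfies*
$$\operatorname{dist}(G)\le Cn\,\alpha(G)^{1/(n+N-1)}.$$
*The same bound holds with $\kappa(G)$ in place of $\alpha(G)$.*

*Proof.* Write $\alpha=\alpha(G)$. If $\alpha=0$, then $G$ is an MPG by Proposition 1. Otherwise put $\varepsilon=C_0\alpha^{1/(n+N-1)}$ for a large constant $C_0$. We may assume $\varepsilon\le1$. Take $\delta=\varepsilon$, and let $\mathcal E$ consist of the strong edges. Lemma 4 turns data satisfying (P1) and (P2) into a nearby MPG. By Lemma 1, it therefore suffices to verify (12).

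Fix $i$ and $s\in T_i$, and let $B=B(i)$. If $p=d_{i,s}$, put $\ell=0$. If $p=M_{st}$ with $t\in T_i\setminus\{s\}$, let $\ell\le n$ be the number of states on a shortest path from $t$ to a source for $i$. Proposition 2 gives $\operatorname{osc}_i(p/\lambda_s)\le C^n\alpha\,\varepsilon^{-\ell}$.

Each $j\in B$ is joined to $i$ by at most $|B|-1$ links of size greater than $\varepsilon$. Applying Lemma 3 along these links gives
$$\operatorname{osc}_j(p/\lambda_s)\le C^n\alpha\,\varepsilon^{1-\ell-|B|}.$$
For $C_0$ large enough, independently of $n$, we conclude that
$$\ell+|B|\le n+N-1\quad\Longrightarrow\quad\operatorname{osc}_j(p/\lambda_s)\le\frac{(1-\gamma)\varepsilon}{N}\ \text{ for all }j\in B.\tag{13}$$

We claim that $B\ne I$. If $s$ is a source for $i$, take $p=d_{i,s}$. Otherwise take $p=M_{st}$, where $(s,t)$ is the first edge of a shortest path from $s$ to a source. In both cases $\|p\|>\varepsilon$, $p(0)=0$ and $\ell\le n-1$. If $B=I$, then (13), (5) and (4) give $\|p\|\le\varepsilon$, a contradiction.

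Hence $|B|\le N-1$, so (13) applies to every $p$ and proves (12). The statement for $\kappa$ follows from $\alpha\le\sqrt{2n}\,\kappa(G)$ and $(\sqrt{2n})^{1/n}\le2$. ∎

The game constructed above may have action-dependent discounting even when $G$ does not. Preserving uniform discounting costs only an additive term in the reciprocal of the exponent.

**Theorem 2.** *Every uniformly discounted game satisfies*
$$\operatorname{dist}_u(G)\le Cn^2\alpha(G)^{1/(n+3N^2)},$$
*and likewise with $\kappa(G)$.*

*Proof.* Here $L(s,a)\mathbf 1=1-\gamma$, so $\sum_tM_{st}\equiv1$. By Lemma 4, we need to cut weak links while preserving this identity. Assume $\alpha=\alpha(G)>0$, and put $\varepsilon=C_0\alpha^{1/(n+3N^2)}$ and $\delta=\varepsilon^{N+1}$. We may assume that $n\varepsilon$ is below any prescribed constant.

*Step 1: candidate edges.* Let $J_s$ be the union of the blocks at $s$ with $\|\Lambda_B-1\|>n\varepsilon$, and suppose $J_s\ne\emptyset$. Then $\|\lambda_s-1\|>n\varepsilon$, so a strong edge leaves $s$. Put $\mathcal D_s=\prod_{B\subseteq J_s}(1-R_B)$. By Lemma 1,
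$$\|\mathcal D_s(1/\lambda_s)\|\ge\prod_{B\subseteq J_s}\|1/\Lambda_B-1\|-C\delta\ge cn\varepsilon^N.$$
Since $1/\lambda_s=1+\sum_{t\ne s}M_{st}/\lambda_s$, some state $t_s\ne s$ satisfies
$$\|\mathcal D_s(M_{st_s}/\lambda_s)\|\ge c\varepsilon^N,\qquad\text{and hence}\qquad\|M_{st_s}\|\ge c\varepsilon^N.\tag{14}$$

*Step 2: the edge set.* Start with the strong edges. As long as some $s$ has $I_s\cap J_s\ne\emptyset$ and $(s,t_s)\notin\mathcal E$, add that edge and label it with a player in $I_s\cap J_s$. The sets $T_i$ only grow during this process.

We show by induction that every simple path contains at most $N$ added edges. This holds initially. After one further addition, a simple path contains at most $2N+1$ of them. Proposition 2, (14) and Lemma 3 then give
$$\operatorname{osc}_j(p/\lambda_s)\le C^n\alpha\,\varepsilon^{-n-(2N+1)(N-1)}\delta^{-(N-1)}\le\varepsilon^{N+2}\tag{15}$$
for $C_0$ large. This holds for all $i$ and $s$, all $j\in B(i)$, and $p=d_{i,s}$ or $p=M_{st}$ with $t\in T_i\setminus\{s\}$.

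If some player belonged to $I_{t_s}\cap J_s$, then (5) and (15), applied to her block, would give $\|\mathcal D_s(M_{st_s}/\lambda_s)\|\le C\varepsilon^{N+2}$. This contradicts (14). Hence
$$I_{t_s}\cap J_s=\emptyset.\tag{16}$$
Suppose two added edges on a simple path have the same label $j$. The head of the earlier edge then leads to a state in $T_j$, which contradicts (16). The labels on a path are thus distinct, and the induction is complete.

For the final edge set, (15) gives (12). Call $t\ne s$ *admissible* for $s$ if $I_t\subseteq I_s$. Whenever $J_s\ne\emptyset$, there is an admissible $t$ with $U_{st}\cap J_s=\emptyset$. Indeed, if $I_s$ meets $J_s$, take $t=t_s$ and use (16). Otherwise take the head of a strong edge leaving $s$.

*Step 3: restoring the row sums.* Fix $s$. In $\lambda_s^*$ and in (11), replace $\Lambda_B$ by $1$ for every block outside $J_s$. Properties (P1) and (P2) persist, and each starred function is within $Cn\varepsilon$ of the original. Since $\sum_t\|M_{st}\|\le C$, the defect
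$$E=\frac1{\lambda_s^*}-1-\sum_{t\ne s}\frac{M_{st}^*}{\lambda_s^*}$$
also satisfies $\|E\|\le Cn\varepsilon$.

Let $U_1,\dots,U_k$, with $k\le2^N$, be the distinct sets $U_{st}$ for admissible $t$. The operator $\prod_l(1-R_{U_l})$ annihilates each $M_{st}^*/\lambda_s^*$ with $t\neq s$. It also annihilates $1/\lambda_s^*-1$: this function is zero if $J_s=\emptyset$, and otherwise some $U_l$ is disjoint from $J_s$. Therefore
$$E=\sum_{l=1}^kE_l,\qquad E_l=R_{U_l}\prod_{l'<l}(1-R_{U_{l'}})E.$$
For multi-affine $p$ and a union $U$ of blocks, we have $R_U(p/\lambda_s^*)=\Lambda_UR_Up/\lambda_s^*$. Each $\lambda_s^*E_l$ is thus multi-affine, with norm at most $Cn\varepsilon$. Add it to one $M^*_{st}$ for which $t$ is admissible and $U_{st}=U_l$. This preserves (P1) and (P2) and makes $\sum_tM^*_{st}\equiv1$. Lemma 4 completes the proof. ∎

**Remark 2.** The game produced by Theorem 2 may have a slightly larger discount factor than $G$. If all transition probabilities are positive, as assumed in [1], then for small enough $\alpha(G)$ the positivity correction in Lemma 4 can be omitted. The discount factor is then unchanged.

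The small exponents arise from weak influence, and they disappear when influence is bounded below. Define
$$\sigma_i(t,\pi)=\max_{s,\pi_i'}\big|h^{(\pi_i',\pi_{-i})}(s,t)-h^\pi(s,t)\big|,\qquad\sigma=\min_i\max_\pi\min_t\sigma_i(t,\pi).$$

**Assumption 1.** $\sigma>0$.

For $n\ge2$ this holds for almost every kernel, in either model. To see this, fix $i$, $t$, a state $s\ne t$, the policy $\pi=0$ and a non-reference action of player $i$. The difference of hitting probabilities is a rational function of the kernel. It is nonzero when the reference profile keeps play at $s$ and the deviation sends it to $t$.

Let $\tau(G)=\inf_{u,v_1,\dots,v_N}\max_i\|r_i-u-Lv_i\|$ be the distance to a team game with shaped rewards and the same kernel. Such games are MPGs, so $\operatorname{dist}(G)\le\tau(G)$.

**Theorem 3.** *In every game, $\sigma_i(t,\pi)\,|\mathrm{Adv}^{r_i-\varphi}(t,a;\pi)|\le4\beta$ for all $i,t,a,\pi$. Under Assumption 1,*
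$$\frac{1-\gamma}2\,\alpha(G)\le\tau(G)\le\frac{36N}{(1-\gamma)\sigma}\,\alpha(G).$$

*Proof.* Put $u=r_i-\varphi$. Let $s$ and $\tilde\pi=(\pi_i',\pi_{-i})$ attain $\sigma_i(t,\pi)$. We may take $\tilde\pi(t)=\pi(t)$. Replace the mixed profile at $t$ by $a$ in both policies, and let $z$ and $\tilde z$ be the resulting changes in $V^u$ at $t$. By (1) and (2), the changes at $s$ are $h^\pi(s,t)z$ and $h^{\tilde\pi}(s,t)\tilde z$, and $|z|\ge|\mathrm{Adv}^u(t,a;\pi)|$.

Both before and after the replacement, the two policies differ only for player $i$. Proposition 1 therefore gives
$$|z-\tilde z|\le2\beta,\qquad|h^\pi(s,t)z-h^{\tilde\pi}(s,t)\tilde z|\le2\beta.$$
Hence $\sigma_i(t,\pi)|z|\le4\beta$, which proves the first claim.

For each $i$, choose $\pi$ with $\min_t\sigma_i(t,\pi)\ge\sigma$ and put $v_i=V^{r_i-\varphi}(\pi)$. Then $\|r_i-\varphi-Lv_i\|\le4\beta/\sigma$, which is the upper bound. Conversely, if $\|r_i-u-Lv_i\|\le\tau$ for all $i$ and some common reward $u$, then $V^u$ is a $2\tau/(1-\gamma)$-potential. ∎

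The easy direction of Theorem 3 is the perturbed team example of [2]. The other direction shows that, for generic kernels, this example is exhaustive.

## 5 Extremal Examples

**Theorem 4.** *For every $n\ge1$ and $0<\varepsilon\le\min\{1/8,\gamma/(2N)\}$, there is a game with $n$ states such that*
$$\kappa(G)\le(4\varepsilon)^{n+N-1}\qquad\text{and}\qquad\operatorname{dist}(G)\ge c\varepsilon.$$
*There is also a uniformly discounted game with $n+1$ states that satisfies both inequalities.*

Letting $\varepsilon\to0$ shows that the exponent in Theorem 1 cannot be increased for any $n$ and $N$. For uniformly discounted games with $n\ge2$ states, no exponent above $1/(n+N-2)$ is possible. Keeping $\varepsilon$ fixed gives games with $\kappa(G)\le2^{-|S|}$ at a constant distance from every MPG.

*Proof.* Let $\xi_j$ be the probability that player $j$ uses a non-reference action. Define multi-affine functions by
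$$Q_0=Q_1=1,\qquad Q_j=Q_{j-1}-\varepsilon\xi_{j-1}\xi_jQ_{j-2}.$$
The ratios $g_j=\xi_jQ_{j-1}/Q_j$ form a continued fraction:
$$g_1=\xi_1,\qquad g_j=\frac{\xi_j}{1-\varepsilon\xi_jg_{j-1}}.$$
By induction, $0\le g_j\le2$ and $1-2(j-1)\varepsilon\le Q_j\le1$ for $j\ge1$. Moreover $\partial g_j/\partial g_{j-1}=\varepsilon g_j^2\le4\varepsilon$, so $|\partial g_N/\partial\xi_1|\le(4\varepsilon)^{N-1}$.

The states are $1,\dots,n$. From a state $k<n$, play moves down one state with probability $\varepsilon\xi_N$. From state $n$, it stays with probability $1-Q_N$ and moves down with probability $\varepsilon\xi_NQ_{N-1}$. Otherwise play stops. Moving down from state $1$ means that player $1$ receives one unit and play stops, so $r_1(1,\cdot)$ is the probability of that move. All other rewards are zero. The row sums of the kernel are at most $2N\varepsilon\le\gamma$.

Writing $\xi_N(l)$ for player $N$'s choice at state $l$, we have
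$$V_1(k,\pi)=\prod_{l\le k}\varepsilon\xi_N(l)\quad(k<n),\qquad V_1(n,\pi)=\varepsilon g_N(\pi(n))\prod_{l<n}\varepsilon\xi_N(l).$$
Player $1$ affects these values only through $g_N$, and the other players' values are zero. Hence $\Phi=0$ is an MNPF with closeness parameter $\varepsilon^n(4\varepsilon)^{N-1}$.

Here $L_0$ is the identity and $V_i(0)=0$. Thus $M=L$, $\lambda_n=Q_N$ and $d_1-d_2=r_1$. Evaluating at profiles where only player $N$, or only players $j-1$ and $j$, use non-reference actions gives
$$\|d_{1,1}-d_{2,1}\|\ge\varepsilon,\qquad\|M_{k,k-1}\|\ge\varepsilon\ \ (2\le k\le n),\qquad\|\chi^n_{j-1,j}\|\ge\varepsilon\ \ (2\le j\le N).\tag{17}$$

Suppose that an MPG $G'$ lies within distance $\eta<c\varepsilon$ of $G$. For small $c$, its row sums are at most $(1+\gamma)/2$, so the preceding results apply to it. The resolvent identity shows that $L_0^{-1}$ changes by $O(\eta)$ in the maximum row-sum norm. The common reward cancels in $d_1-d_2$, so each function in (17) changes by $O(\eta)$. For small $c$, all of them remain nonzero in $G'$.

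In particular, $d'_{i,1}\ne0$ for some $i\in\{1,2\}$. Put $f=M'_{n,n-1}/\lambda_n'$ if $n\ge2$, and $f=d'_{i,1}/\lambda_1'$ if $n=1$. By Proposition 2, the chain for player $i$ from $n$ through $n-1,\dots,1$ has weight zero in $G'$. Hence $\operatorname{osc}_if=0$. Lemma 3, applied to consecutive players, gives $\operatorname{osc}_jf=0$ for every $j$. Thus $f\equiv f(0)=0$, a contradiction.

For the uniformly discounted version, add an absorbing state $*$ with zero rewards, and send to it enough mass to bring every row sum to $\gamma$. The values at the original states do not change. Since $L_0e_t=e_t$ for $t\ne*$, the functions in (17) do not change either. The same argument applies. ∎

## 6 Conclusion

Having a near-potential function and being near a potential game are equivalent for Markov games, but only with the Hölder exponent $1/(|S|+N-1)$. Each additional state or player can add one weak link to a chain of influence. The near-potential framework therefore covers games far from every Markov potential game, while under strong influence it covers only perturbed teams with shaped rewards. For a single discount factor, we have not determined where the reciprocal of the optimal exponent lies between $|S|+N-2$ and $|S|+3N^2$.

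## References

[1] C. Maheshwari, M. Wu, and S. Sastry, "Convergence of decentralized actor-critic algorithm in general-sum Markov games," arXiv:2409.04613, 2024.

[2] X. Guo, X. Li, C. Maheshwari, S. Sastry, and M. Wu, "Markov α-potential games," arXiv:2305.12553, 2023.

[3] S. R. Etesami, "High-probability Nash regret for decentralized learning in Markov α-potential games: Episodic and fully online asynchronous algorithms with applications to Markov congestion games," arXiv:2609.14959, 2026.

[4] O. Candogan, A. Ozdaglar, and P. A. Parrilo, "Dynamics in near-potential games," *Games and Economic Behavior*, vol. 82, 2013.

[5] S. Leonardos, W. Overman, I. Panageas, and G. Piliouras, "Global convergence of multi-agent policy gradient in Markov potential games," arXiv:2106.01969, 2021.

[6] R. Zhang, Z. Ren, and N. Li, "Gradient play in stochastic games: Stationary points, convergence, and sample complexity," arXiv:2106.00198, 2021.

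[7] X. Guo and Y. Zhang, "Towards an analytical framework for dynamic potential games," *SIAM Journal on Control and Optimization*, 2025.

[8] "LoopGT: A discovery loop for game theory research," arXiv:2612.20956, Section 3.5, 2026.

[9] D. H. Hyers, "On the stability of the linear functional equation," *Proceedings of the National Academy of Sciences*, vol. 27, 1941.

[10] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[11] L. S. Shapley, "Stochastic games," *Proceedings of the National Academy of Sciences*, vol. 39, 1953.

[12] A. Y. Ng, D. Harada, and S. Russell, "Policy invariance under reward transformations: Theory and application to reward shaping," *ICML*, 1999.

[13] D. Monderer and L. S. Shapley, "Potential games," *Games and Economic Behavior*, vol. 14, 1996.

[14] K. Mahler, "On some inequalities for polynomials in several variables," *Journal of the London Mathematical Society*, vol. 37, 1962.

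## Appendix A: Auxiliary Results

We first collect the classical facts used in Proposition 2. For a complex polynomial $p$ in the coordinates of $\pi$, let $\mathfrak m(p)=\exp\mathbb E\log|p|$, where the coordinates are independent and uniform on the circle of radius $\rho$. Set $\mathfrak m(0)=0$.

**Lemma 2.**

*(a) $\mathfrak m(pq)=\mathfrak m(p)\,\mathfrak m(q)$.*

*(b) Setting variables to zero does not increase $\mathfrak m$. If $p$ has no zero in the closed polydisc of radius $\rho$, then $\mathfrak m(p)=|p(0)|$.*

*(c) If $p$ involves only one state and has degree at most four in each variable, then $c\|p\|\le\mathfrak m(p)\le C\|p\|$, where $\|p\|=\max_X|p|$.*

*(d) If $p$ has degree at most four in each variable, then $\mathfrak m(p)\le C^n\max_\Pi|p|$.*

*Proof.* Part (a) is immediate. Part (b) is Jensen's formula, applied one variable at a time.

Mahler's inequality [14] states that if a polynomial has degree at most $k_l$ in its $l$-th variable, then each coefficient has modulus at most $2^{\sum_lk_l}$ times its Mahler measure at radius one. Applied to $p(\rho\,\cdot)$, this gives the lower bound in (c).

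For the upper bound, $\mathfrak m(p)$ is at most the maximum of $|p|$ on the torus. That maximum is at most $C\max_X|p|$, because both maxima are norms on a fixed finite-dimensional space. Applying this last comparison one state at a time proves (d). ∎

The next lemma transfers near-independence from one player to another.

**Lemma 3.** *Let $p$ be multi-affine and $f=p/\lambda_s$. For $i\ne j$,*
$$\|\chi^s_{ij}\|\operatorname{osc}_jf\le C\operatorname{osc}_if.$$

*Proof.* Write $\lambda=\lambda_s$, $\mu=R_i\lambda$, $g=R_if$ and $\omega=\operatorname{osc}_if$. Fix $x\in X$. Move player $j$'s mixed action linearly from the reference action to $x_j$, with parameter $\theta\in[0,1]$. The functions $p$, $\lambda$, $\mu$ and $\mu g$ are affine in $\theta$. Hence
$$q(\theta):=\lambda(\theta)\big(g(\theta)-g(0)\big)=\theta\,\mu(1)\big(g(1)-g(0)\big)\frac{\lambda(\theta)}{\mu(\theta)}.$$
The function $q$ is within $C\omega$ of the affine function $p-\lambda g(0)$. Its second difference is therefore $O(\omega)$, and direct computation gives
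$$q(0)-2q(\tfrac12)+q(1)=\frac{\big(g(1)-g(0)\big)\,\chi^s_{ij}(x)}{2\mu(1/2)}.$$
Also, $g(1)-g(0)$ is within $2\omega$ of $(f-R_jf)(x)$. By (4), we obtain $\|\chi^s_{ij}\,(pR_j\lambda-\lambda R_jp)\|\le C\omega$.

Both factors have degree at most two in each variable. Lemma 2(a),(c) therefore bounds the product of their norms by $C\omega$. The second norm is at least $c\operatorname{osc}_jf$. ∎

The last lemma realizes the modified data as a Markov game.

**Lemma 4.** *Let $M^*_{st}$ and $d^*_{i,s}$ be multi-affine functions within $\eta$ of $M_{st}$ and $d_{i,s}$. Suppose that $\lambda_s^*=M^*_{ss}>0$ and that (P1) and (P2) hold. Then $\operatorname{dist}(G)\le Cn\eta$. If $G$ is uniformly discounted and $\sum_tM_{st}^*\equiv1$ for all $s$, then $\operatorname{dist}_u(G)\le Cn\eta$.*

*Proof.* We may assume $n\eta\le(1-\gamma)/8$. Put $L^*(s,a)=M^*(s,a)L_0$ and $b_u=\eta\sum_t|L_0(t,u)|$. Then $|L^*(s,a)-L(s,a)|\le b^\top$ entrywise, $\|b\|_1\le2n\eta$, and $L^*(s,a)\mathbf 1\ge(1-\gamma)/2$.

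To make the transition probabilities nonnegative, define
$$L'(s,a)=L^*(s,a)\Big(\mathrm{Id}-\frac2{1-\gamma}\mathbf 1b^\top\Big).$$
Then $L'\le L^*-b^\top\le L$ entrywise, and
$$L'\mathbf 1=(L^*\mathbf 1)\Big(1-\frac{2\|b\|_1}{1-\gamma}\Big)>0.$$
So $K'(\cdot|s,a)=e_s^\top-L'(s,a)$ is nonnegative, has row sums below one, and is within $Cn\eta$ of $K$. Under the additional hypothesis, $L^*\mathbf 1\equiv1-\gamma$, so the row sums of $K'$ are all equal.

Put $r_i'=\varphi+d_i^*+L'V_i(0)$. By (3), this is within $Cn\eta$ of $r_i$. We have $L'_\pi=M_\pi^*W$ for a fixed matrix $W$, and both factors are invertible because $L_\pi'$ is. The values in the new game are
$$V_i'(\pi)=(L_\pi')^{-1}\varphi_\pi+V_i(0)+W^{-1}y,\qquad\text{where }M_\pi^*y=(d_i^*)_\pi.$$
By (P1), the invertible matrix $M^*_\pi$ is block triangular and $y$ vanishes outside $T_i$. By (P2), the equations on $T_i$ do not involve $\pi_i$ once each is divided by $\lambda_s^*$. Thus $y$ does not depend on $\pi_i$, and $(L_\pi')^{-1}\varphi_\pi$ is an exact potential. ∎
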